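# A MIXED INTEGER CARATHÉODORY THEOREM AND SOME APPLICATIONS TO TEST SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different irreducible points are needed to represent a point of $\mathbb Z^d\times\mathbb R^n$ in a closed pointed convex cone. Apart from one summand whose integer coordinates vanish, $\lfloor 8d/3\rfloor$ of them suffice, however large $n$ is. This strengthens the test set theorem of Henk, Köppe and Weismantel. Consider a mixed integer linear program with $d\ge1$ integer variables and an integral constraint matrix of full column rank whose subdeterminants are at most $\Delta$ in absolute value. If an optimum exists, then one can be reached from every feasible point in at most $8d/3$ improving steps, whose integer parts are multiples of test vectors of maximum norm at most $d\Delta$. The test set used is the smallest one that works for all real two-sided bounds on the rows. In general, no finite test set can guarantee fewer than $d$ steps.

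## 1. Introduction

The subject of this paper is the decomposition of mixed integer points into few *irreducible* ones. Henk, Köppe and Weismantel [HKW03, Theorem 1.3] proved that every non-optimal point of a mixed integer linear program can be improved by a step whose integer part belongs to a finite set depending only on the constraint matrix. We show that a small test set of this kind already leads all the way to an optimum, in a number of steps that is linear in the number of integer variables. The numbers of constraints and of continuous variables do not enter the bound.

Throughout, let $d\ge1$, $n\ge 0$, and
$$\mathbb X=\mathbb Z^d\times\mathbb R^n,\qquad \pi(x,y)=x,\qquad \kappa=\lfloor 8d/3\rfloor .$$
Let $\mathcal C\subset\mathbb R^{d+n}$ be a closed pointed convex cone. A nonzero point of $\mathcal C\cap\mathbb X$ is *irreducible* if it is not a sum of two nonzero points of $\mathcal C\cap\mathbb X$. We write $\mathcal H(\mathcal C)$ for the set of irreducible points.

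If $n=0$ and $\mathcal C$ is rational polyhedral, then $\mathcal H(\mathcal C)$ is the Hilbert basis. In this case Cook, Fonlupt and Schrijver [CFS86] showed that each integral point of $\mathcal C$ is a non-negative integral combination of $2d-1$ irreducible points, and Sebő [Seb90] lowered this to $2d-2$ for $d\ge2$. Some cones require $\lfloor 7d/6\rfloor$ points [B-W99]. See [AHHKO24] and [DMXZ24] for later work on the pure integer case.

For $n>0$ the set $\mathcal H(\mathcal C)$ may be uncountable. The method of [CFS86, Seb90] counts the entries of a basic solution of a linear program, so it is governed by $d+n$. It can produce $2^{d-1}$ summands (Example 2.1). We prove that a bound linear in $d$ nevertheless holds.

**Theorem 1.1.** *Let $\mathcal C\subset\mathbb R^{d+n}$ be a closed pointed convex cone. Every $v\in\mathcal C\cap\mathbb X$ has a representation*
$$v=v^0+\sum_{j=1}^k\lambda_jh^j,\qquad v^0\in\mathcal C,\quad \pi(v^0)=0,\quad h^j\in\mathcal H(\mathcal C),\quad \lambda_j\in\mathbb Z_{>0},\tag{1.1}$$
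*with $k\le\kappa$.*

The best factor in place of $8/3$ thus lies between $7/6$ and $8/3$. We do not determine it, and for $n=0$ we do not improve Sebő's bound. We give two applications, of which the second is our main result.

**Application 1** concerns Minkowski sums. Let the rows of $W\in\mathbb Z^{m\times r}$ positively span $\mathbb R^r$, and put $P_u=\{p\in\mathbb R^r: Wp\le u\}$. Integral decompositions of these polytopes were obtained in [HKW03, Theorems 3.2 and 3.3] for $u\in\mathbb Z^m$. There the summands are shown to be indecomposable when every inequality supports $P_u$. We drop this hypothesis and allow right hand sides in $\mathcal L=\mathbb Z^d\times\mathbb R^{m-d}$, where $d\le m$.

Call $u\in\mathcal L\setminus W\mathbb R^r$ with $P_u\neq\emptyset$ *indecomposable* if the relations $u=u'+u''$ and $P_u=P_{u'}+P_{u''}$ with $u',u''\in\mathcal L$ force $u'$ or $u''$ to lie in $W\mathbb R^r$. A summand with such a right hand side is just a translation.

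**Theorem 1.2.** *For every $z\in\mathcal L$ with $P_z\ne\emptyset$ there are $k\le\kappa$ indecomposable vectors $h^j$, positive integers $\lambda_j$, and a vector $u^0\in\mathcal L$ lying in $W\mathbb R^r+(\{0\}\times\mathbb R^{m-d})$, such that*
$$z=u^0+\sum_{j=1}^k\lambda_jh^j\qquad\text{and}\qquad P_z=P_{u^0}+\sum_{j=1}^k\lambda_jP_{h^j}.$$

**Application 2** concerns primal methods for mixed integer programs. Let $A\in\mathbb Z^{m\times d}$ and $B\in\mathbb Z^{m\times n}$, put $M=(A\ B)$, and let $\Delta$ be the largest absolute value of a subdeterminant of $M$. We consider
$$\max\{f(z):\ \underline b\le Mz\le\overline b,\ z\in\mathbb X\},\qquad f(z)=\sum_{i=1}^m f_i\big((Mz)_i\big).\tag{1.2}$$
The bounds may be real or infinite, and the functions $f_i:\mathbb R\to\mathbb R$ are concave.

We assume that $M$ has rank $d+n$. For $M\ne0$ this can be arranged, without changing $\Delta$, by appending unit rows with infinite bounds. Every linear function then has the form of $f$, so (1.2) includes the programs treated in [HKW03].

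Let $0\in T\subset\mathbb Z^d$. A *$T$-step* is a move from a feasible point $z$ to a feasible point $z'$ such that $\pi(z'-z)=\lambda x$ with $x\in T$ and $\lambda\in\mathbb Z_{>0}$. The set $T$ is a *test set* for a program if every non-optimal feasible point admits an improving $T$-step with $\lambda=1$.

**Definition 1.1.** For $\varepsilon\in\{-1,1\}^m$ let $\mathcal C_\varepsilon=\{z:\operatorname{Diag}(\varepsilon)Mz\le0\}$, and set
$$\mathcal T=\mathcal T(A,B)=\{0\}\cup\bigcup_{\varepsilon}\pi\big(\mathcal H(\mathcal C_\varepsilon)\big).$$

For $n=0$ this is Graver's test set [Gra75] together with the origin. In general, its nonzero elements are the nonzero integer parts of the vectors in Hemmecke's mixed Graver basis [Hem03]; see also [BKLO21].

**Theorem 1.3.** *Let $M$ be integral of rank $d+n$, and let $\bar z$ be a feasible point of* (1.2).

(a) *For every feasible point $z^*$ there is a representation*
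$$z^*-\bar z=\sum_{j=1}^k\lambda_jg^j,\qquad k\le\kappa,\quad\lambda_j\in\mathbb Z_{>0},\quad\pi(g^j)\in\mathcal T,$$
*with all $g^j$ in one cone $\mathcal C_\varepsilon$. The point $\bar z+\sum_j\mu_jg^j$ is feasible for all integers $0\le\mu_j\le\lambda_j$.*

(b) *If $f(z^*)>f(\bar z)$, then some index $j$ satisfies $f(\bar z+g^j)>f(\bar z)$ and*
$$f(\bar z+\lambda_jg^j)-f(\bar z)\ \ge\ \frac1\kappa\big(f(z^*)-f(\bar z)\big).$$

(c) *If* (1.2) *has an optimal solution, then one can be reached from $\bar z$ by at most $\kappa$ strictly improving $\mathcal T$-steps.*

(d) *Every $x\in\mathcal T$ satisfies $\|x\|_\infty\le d\Delta$. Moreover, $\mathcal T$ is contained in every set that is a test set for all programs* (1.2) *with matrix $M$, linear objective and real bounds $\underline b,\overline b$.*

Theorem 1.3 of [HKW03] follows from (a), the first inequality in (b), and the finiteness of $\mathcal T$. One takes the triples $(x,\varepsilon,-\operatorname{Diag}(\varepsilon)Ax)$ with $x\in\mathcal T$.

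The new part of the theorem is the bound $\kappa$ in (a)–(c) for this smallest test set. Earlier work gives either short test vectors or few steps.

* The estimate in (d) is a direct consequence of a lemma of Paat, Weismantel and Weltge [PWW20], which was applied to mixed Graver bases in [BKLO21]. The minimality in (d) is the usual argument for Graver bases. Neither bounds the number of different summands.
* The constructions in [HKW03], [Hem03] and [PR25] decompose entire fibers $\{y:(x,y)\in\mathcal C_\varepsilon\}$ as Minkowski sums. If Sebő's theorem is applied to cones in $\mathbb R^d$ on which these fibers are additive, one obtains $2d-2$ steps from a larger test set. However, a set that generates the fibers may have to contain a vector of norm at least $(\Delta-1)^{d-1}$ (Example 2.2).

Theorem 1.3 gives $O(d)$ steps and norm $d\Delta$ at the same time. Parts (b) and (c) are best possible up to the factor $8/3$, even if arbitrary finite test sets are admitted.

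**Example 1.1.** For a large integer $K$ consider
$$\max\Big\{\sum_{i=1}^dK^{d-i}x_i:\ 0\le x_i\le K^i,\ x\in\mathbb Z^d\Big\}.$$
Fix a finite set $T\subset\mathbb Z^d\cap[-R,R]^d$. For large $K$ the unique optimum $(K,K^2,\dots,K^d)$ lies in no proper subspace spanned by elements of $T$. Hence at least $d$ steps are needed from the origin.

Now let $\lambda x\neq0$ be a step from the origin, and let $i$ be the first index with $x_i\ne0$. Then $\lambda\le K^i$, so the step gains at most $K^d(1+dR/K)$. This is a fraction $1/d+R/K$ of the optimal value $dK^d$.

Part (c) asserts that a short path exists. Part (b) also controls the following procedure, by the geometric convergence argument used for pure integer programs in [HOW11].

**Algorithm 1.1** (Best-step augmentation).

> **input** a program (1.2), the set $\mathcal T$, a feasible point $z$;
> **while** there is an improving $\mathcal T$-step from $z$ **do** perform one with the largest gain;
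> **return** $z$.

**Corollary 1.1.** *Let $f$ be linear with integral coefficients, let the finite bounds in* (1.2) *be integral, and suppose that an optimum exists. If the initial optimality gap is $\Gamma$, then Algorithm 1.1 returns an optimum after at most $1+\kappa\ln(1+\Gamma\Delta^2)$ steps.*

*Proof.* For each $x\in\mathcal T$, finding the best step is a rational mixed integer program with a single integer variable and bounded objective. So a best step exists. By Theorem 1.3 (b), the gap after $s$ steps is at most $e^{-s/\kappa}\Gamma$.

After each step the continuous part of $z$ is optimal for its integer part. By Cramer's rule $f(z)$ is then a fraction with denominator at most $\Delta$, and so is the optimal value. A gap smaller than $\Delta^{-2}$ is therefore zero. □

The set $\mathcal T$ can be exponentially large, so this is a bound on the number of steps and not a polynomial running time.

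Section 2 collects basic facts on irreducible points and the two examples announced above. Section 3 contains the central construction. The theorems are proved in section 4.

## 2. Irreducible points of a cone

Fix a closed pointed convex cone $\mathcal C$, and write $u\preceq v$ if $v-u\in\mathcal C$. Since $\mathcal C$ is closed and pointed, there is a linear function $\ell$ with $\ell(z)\ge\|z\|_\infty$ on $\mathcal C$. In particular,
$$\ell(z)\ge1\qquad\text{for all }z\in\mathcal C\cap\mathbb X\text{ with }\pi(z)\ne0.\tag{2.1}$$
A point with $\pi(z)=0$ is the sum of its two halves, which lie in $\mathbb X$. Thus irreducible points have nonzero integer part, and (2.1) applies to them.

The next lemma is the positive sum property of [Hem03], stated for general cones.

**Lemma 2.1.** *Every $v\in\mathcal C\cap\mathbb X$ has a representation* (1.1) *with some finite $k$.*

*Proof.* Suppose that $\pi(v)\neq0$. The set $\{u\in\mathbb X:0\preceq u\preceq v,\ \pi(u)\ne0\}$ is compact and contains $v$. Let $h$ minimize $\ell$ on it. If $h$ were a sum of two nonzero points of $\mathcal C\cap\mathbb X$, one of them would belong to the same set and have a smaller value of $\ell$. So $h$ is irreducible. Replace $v$ by $v-h$ and repeat. Each round lowers $\ell(v)$ by at least one, so we eventually reach $\pi(v)=0$. □

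To bound the size of irreducible points we use the following result.

**Lemma 2.2** (Paat, Weismantel and Weltge, [PWW20, Lemma 1]). *Let $u^1,\dots,u^s\in\mathbb Z^d$ and $\alpha_1,\dots,\alpha_s\ge0$ with $\sum_i\alpha_i\ge d$. Then there are $\beta_i\in[0,\alpha_i]$, not all zero, such that $\sum_i\beta_iu^i\in\mathbb Z^d$.*

**Corollary 2.1.** *Every $h\in\mathcal H(\mathcal C_\varepsilon)$ satisfies $\|h\|_\infty\le d\Delta$.*

*Proof.* The cone $\mathcal C_\varepsilon$ is pointed. By Cramer's rule it is generated by nonzero integral vectors $c^i$ with $\|c^i\|_\infty\le\Delta$. Write $h=\sum_i\alpha_ic^i$ with $\alpha_i\ge0$, and put $\sigma=\sum_i\alpha_i$.

If $\sigma>d$, apply Lemma 2.2 to the vectors $\pi(c^i)$ and the coefficients $d\alpha_i/\sigma$. Then $\sum_i\beta_ic^i$ and $\sum_i(\alpha_i-\beta_i)c^i$ are nonzero points of $\mathcal C_\varepsilon\cap\mathbb X$ with sum $h$. This is impossible, so $\sigma\le d$. □

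The proofs in [CFS86, Seb90] start from a representation that maximizes the sum of the coefficients. With continuous variables this choice can be exponentially bad.

**Example 2.1.** Take one continuous variable $y_p$ for each $p\in\{0,1\}^{d-1}$, and let
$$\mathcal C=\Big\{(x,y):\ y\ge0,\ x=\sum_p y_p\,(1,p)\Big\}.$$
A nonzero point of $\mathcal C\cap\mathbb X$ has $x_1\ge1$. Equality holds only if $y$ is a unit vector, because all integral points of the cube are vertices. For the point with $y=(1,\dots,1)$, the sum of the coefficients is therefore maximal only when all $2^{d-1}$ unit vectors are used.

The next example shows the cost of decomposing whole fibers.

**Example 2.2.** Let $d\ge3$ and let $N\ge2$ be an integer. Take blocks $y^0,\dots,y^{d-2}\in\mathbb R^{d-1}$ of continuous variables, and define $\mathcal C$ by
$$y\ge0,\qquad x_i=\sum_{k=0}^{d-2}y^k_i\quad(i<d),\qquad x_d=Nx_{d-1}+\sum_{k=1}^{d-2}\big(Ny^k_k-y^k_{k+1}\big).$$
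Each equation is written as two inequalities.

The first $d-1$ equations have coefficients $\pm1$ on pairwise disjoint supports. On each of these supports, the last equation has one coefficient $\pm N$, at most one coefficient $\pm1$, and zeros otherwise. After expansion along rows with a single nonzero entry, every nonzero subdeterminant is thus, up to sign, $1$, $N$, or $N\pm1$. Hence $\Delta\le N+1$.

Let $Q_x=\{y:(x,y)\in\mathcal C\}$ and $w=(1,N,\dots,N^{d-1})$. Suppose that
$$w=\sum_j\lambda_jx^j\qquad\text{and}\qquad Q_w\subset\sum_j\lambda_jQ_{x^j}$$
with $x^j\in\mathbb Z^d$ and $\lambda_j\in\mathbb Z_{>0}$. For every $k$, the fiber $Q_w$ contains a point supported on block $k$, namely $y^k=(w_1,\dots,w_{d-1})$. As $y\ge0$, each $Q_{x^j}$ also contains a point supported on block $k$.

For $k=0$ this gives $x^j_1\geq0$ and $x^j_d=Nx^j_{d-1}$. For $k\ge1$ it then gives $x^j_{k+1}=Nx^j_k$. So every $x^j$ is a non-negative integral multiple of $w$, and one of them equals $w$. Consequently every set that generates the fibers under Minkowski addition contains a vector of norm $N^{d-1}\ge(\Delta-1)^{d-1}$.

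## 3. Integral decomposition with few summands

In this section we fix $v\in\mathcal C\cap\mathbb X$. The *parity* of $z\in\mathbb X$ is
$$[z]=\pi(z)\bmod 2\ \in\mathbb F_2^d .$$
If $z\in\mathcal C\cap\mathbb X$ and $[z]=0$, then $z/2\in\mathcal C\cap\mathbb X$.

Arguments based on this kind of halving are well known. Eisenbrand and Shmonin [ES06] average generators of equal parity to obtain supports of size $2^d$. Jansen, Ohnesorge and Schumacher [JOS26, Lemma 7] obtain such a bound while taking parities of the integer coordinates only. To get a linear bound we use linear algebra over $\mathbb F_2$, together with a function that measures the rank available at every binary scale.

**Definition 3.1.** A *family* is a finite list $F=(a^i,e_i)_{i\in I}$ with $a^i\in\mathcal H(\mathcal C)$ and integers $e_i\ge1$. It may be empty or contain repetitions. For integers $t\ge0$ put
$$V_t(F)=\operatorname{span}_{\mathbb F_2}\{[a^i]:e_i>t\},$$
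and let
$$\rho(F)=\sum_{t\ge0}\dim V_t(F),\qquad \Sigma(F)=\sum_{i\in I}2^{e_i}a^i .$$
For real $\theta>0$ define
$$\varphi(\theta)=\max\{\rho(F):\ \theta\,\Sigma(F)\preceq v\}.$$

**Lemma 3.1.** (a) *The maximum $\varphi(\theta)$ exists and is attained by a family with at most $d$ members.*

(b) *The function $\varphi$ is non-increasing, and $\varphi(\theta)\le\varphi(2\theta)+d$.*

*Proof.* (a) The empty family satisfies $\theta\Sigma(F)\preceq v$. For any family with this property, (2.1) gives $\theta2^{e_i}\le\ell(v)$. So the integers $\rho(F)$ are bounded and the maximum exists.

Scan a maximizing family in order of non-increasing $e_i$. Delete each member whose parity lies in the span of the parities kept before it. This changes no space $V_t$ and decreases $\Sigma(F)$ with respect to $\preceq$. The remaining parities are linearly independent, so there are at most $d$ of them.

(b) Monotonicity is clear. Let $F$ attain $\varphi(\theta)$. Form $F'$ by deleting the members with $e_i=1$ and lowering the other exponents by one. Then $2\theta\Sigma(F')\preceq v$ and $V_t(F')=V_{t+1}(F)$. Hence
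$$\varphi(2\theta)\ge\rho(F')=\rho(F)-\dim V_0(F)\ge\varphi(\theta)-d.\qquad\square$$

We now set aside copies of the members of a maximizing family and halve the rest of $v$ repeatedly. The copies set aside are used to correct parities whenever possible. A further irreducible point enters the representation only when they do not suffice, and each such point raises $\rho$.

**Lemma 3.2.** *For every $\theta\in[1,\frac32]$, the point $v$ has a representation* (1.1) *with*
$$k\le d+\varphi(\theta/3)-\varphi(\theta).$$

*Proof.* Let $F=(a^i,e_i)_{i\in I}$ attain $\varphi(\theta)$, with $|I|\le d$. Write $V_t=V_t(F)$ and $\nu_i=\lfloor\theta2^{e_i}\rfloor$. Then
$$r^0=v-\sum_{i\in I}\nu_ia^i\in\mathcal C\cap\mathbb X.$$

*Step 1: halving.* Suppose that $r^t\in\mathcal C\cap\mathbb X$ has been constructed. By Lemma 2.1, it is the sum of a finite list of irreducible points and a point of $\mathcal C$ with zero integer part. Choose an inclusion-minimal sublist $S_t$ such that
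$$[r^t]+\sum_{h\in S_t}[h]\in V_t .$$
Such a sublist exists, because the whole list has this property.

By minimality, no nonempty sublist of $S_t$ has its parity sum in $V_t$, since we could otherwise remove it. Over $\mathbb F_2$ this means that
$$\text{the parities }[h],\ h\in S_t,\text{ are linearly independent modulo }V_t.\tag{3.1}$$

By the definition of $V_t$, there is a set $J_t\subset\{i\in I:e_i>t\}$ with
$$[r^t]+\sum_{h\in S_t}[h]=\sum_{i\in J_t}[a^i].$$
Put
$$r^{t+1}=\frac12\Big(r^t-\sum_{h\in S_t}h+\sum_{i\in J_t}a^i\Big).$$
The vector in parentheses lies in $\mathcal C\cap\mathbb X$ and has parity zero. Therefore $r^{t+1}\in\mathcal C\cap\mathbb X$.

*Step 2: the representation.* Choose a positive integer $\tau$ with $2^\tau>\ell(v)$. Unwinding the recursion gives
$$v=2^\tau r^\tau+H+\sum_{i\in I}\mu_ia^i,\tag{3.2}$$
where
$$H=\sum_{t<\tau}2^t\sum_{h\in S_t}h,\qquad \mu_i=\nu_i-\sum_{t<\tau:\ i\in J_t}2^t .$$
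An index $i$ can belong to $J_t$ only for $t<e_i$. Thus the integers $\mu_i$ satisfy
$$\mu_i\ \ge\ \nu_i-(2^{e_i}-1)\ >\ (\theta-1)2^{e_i}\ \ge\ 0.\tag{3.3}$$

All terms of (3.2) therefore lie in $\mathcal C$. It follows that $\ell(r^\tau)\le2^{-\tau}\ell(v)<1$, and (2.1) yields $\pi(r^\tau)=0$. So (3.2) is a representation of the form (1.1) with
$$k\le d+s,\qquad s=\sum_{t<\tau}|S_t|.$$

*Step 3: the bound on $s$.* Extend $F$ to a family $F'$ by appending the pair $(h,t+1)$ for every $t<\tau$ and every $h\in S_t$. The space $V_t(F')$ contains $V_t$ and the parities of the members of $S_t$. By (3.1),
$$\rho(F')\ge\rho(F)+s=\varphi(\theta)+s.$$
Also $\Sigma(F')=\Sigma(F)+2H$.

From (3.2) and (3.3), and from the choice of $F$, we have
$$(\theta-1)\Sigma(F)+H\preceq v\qquad\text{and}\qquad\theta\,\Sigma(F)\preceq v.$$
Multiply the first relation by $2\theta/3$ and the second by $1-2\theta/3\ge0$, and add them. The result is
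$$\frac\theta3\,\Sigma(F')=\frac\theta3\,\Sigma(F)+\frac{2\theta}3\,H\ \preceq\ v.$$
Hence $\varphi(\theta/3)\ge\rho(F')\ge\varphi(\theta)+s$, which proves the lemma. □

## 4. Proofs of the Theorems

The choice $\theta=1$ in Lemma 3.2 already gives $k\le3d$. Comparing three values of $\theta$ gives the stated constant.

*Proof of Theorem 1.1.* Let $k$ be the least number of irreducible summands in a representation (1.1) of $v$. Apply Lemma 3.2 with $\theta=1,\frac43,\frac32$ and add the inequalities. After regrouping,
$$3k\le3d+\big(\varphi(\tfrac12)-\varphi(1)\big)+\big(\varphi(\tfrac13)-\varphi(\tfrac43)\big)+\big(\varphi(\tfrac49)-\varphi(\tfrac32)\big).$$
By Lemma 3.1 (b), the first difference is at most $d$ and the second is at most $2d$. The third is also at most $2d$, because
$$\varphi(\tfrac49)\le\varphi(\tfrac{16}9)+2d\le\varphi(\tfrac32)+2d.$$
Thus $3k\le8d$. □

For Theorem 1.2 we use a cone of right hand sides on which $u\mapsto P_u$ is additive. Such cones are classical; see [McM73] and [BS92]. We verify the properties that we need.

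*Proof of Theorem 1.2.* For a vertex $p$ of $P_z$, let $I(p)$ be the set of rows that are tight at $p$. Let $\mathcal K$ consist of all $u\in\mathbb R^m$ such that, for each vertex $p$ of $P_z$, some point of $P_u$ makes all rows in $I(p)$ tight. This is a finite intersection of projections of polyhedral cones, and hence a polyhedral cone. It contains $z$ and $W\mathbb R^r$. It has three further properties.

(i) *$P_{u+u'}=P_u+P_{u'}$ for $u,u'\in\mathcal K$.* By linear programming duality, every $c\in\mathbb R^r$ equals $W^\intercal\gamma$ for some $\gamma\ge0$ supported on a set $I(p)$. Then $\max\{c^\intercal y:y\in P_u\}=\gamma^\intercal u$ for all $u\in\mathcal K$. So the support functions are additive.

(ii) *If $u=u'+u''\in\mathcal K$ and $P_u=P_{u'}+P_{u''}$, then $u',u''\in\mathcal K$.* Take a point of $P_u$ at which the rows in $I(p)$ are tight, and write it as a sum of points of $P_{u'}$ and $P_{u''}$. These rows must be tight at both summands.

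(iii) *$\mathcal K\cap(-\mathcal K)=W\mathbb R^r$.* If $y\in P_u$ and $y'\in P_{-u}$, then $W(y+y')\le0$. Since the rows span $\mathbb R^r$ positively, $y'=-y$, and so $u=Wy$.

Let $q$ be the quotient map from $\mathbb R^m$ to $\mathbb R^m/W\mathbb R^r$. By (iii), $q(\mathcal K)$ is a pointed polyhedral cone. As $W$ is rational, there are linear coordinates on the quotient in which
$$q(\mathcal L)=\mathbb Z^{d'}\times\mathbb R^{n'},\qquad q(\{0\}\times\mathbb R^{m-d})=\{0\}\times\mathbb R^{n'},\qquad d'\le d.$$
If $d'=0$, take $u^0=z$ and $k=0$. Otherwise apply Theorem 1.1 to $q(z)$ in $q(\mathcal K)$.

Lift the irreducible summands to vectors $h^j\in\mathcal L$, and set $u^0=z-\sum_j\lambda_jh^j$. All these vectors lie in $q^{-1}(q(\mathcal K))=\mathcal K$, and $u^0$ has the required form. The identity for the polytopes follows from (i). The $h^j$ are indecomposable by (ii) and the irreducibility of $q(h^j)$. □

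It remains to prove the main theorem.

*Proof of Theorem 1.3.* (a) Choose $\varepsilon$ with $v=z^*-\bar z\in\mathcal C_\varepsilon$, and take the representation of $v$ from Theorem 1.1. If $k\ge1$, put $g^1=h^1+v^0/\lambda_1$ and $g^j=h^j$ for $j\ge2$. If $k=0$, use the single summand $g^1=v^0$ with $\lambda_1=1$. In both cases $g^j\in\mathcal C_\varepsilon\cap\mathbb X$ and $\pi(g^j)\in\mathcal T$.

For each row $i$, the numbers $(Mg^j)_i$ are all non-negative or all non-positive. Hence the value of row $i$ at $\bar z+\sum_j\mu_jg^j$ lies between its values at $\bar z$ and at $z^*$. This proves feasibility.

(b) We use the standard inequality behind Graver optimality criteria for separable objectives (cf. [MSW04]). If $\psi:\mathbb R\to\mathbb R$ is concave and $\alpha\beta\ge0$, then
$$\psi(\xi+\alpha+\beta)-\psi(\xi+\beta)\le\psi(\xi+\alpha)-\psi(\xi).$$
Summing over the rows gives
$$f(z+p+p')-f(z+p')\le f(z+p)-f(z)\qquad\text{for }p,p'\in\mathcal C_\varepsilon.\tag{4.1}$$

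Put $p^j=\lambda_jg^j$. A telescoping sum and (4.1) yield
$$f(z^*)-f(\bar z)\le\sum_{j=1}^k\big(f(\bar z+p^j)-f(\bar z)\big).$$
Since $k\le\kappa$, some term on the right is at least $(f(z^*)-f(\bar z))/\kappa$. For this $j$, concavity gives
$$f(\bar z+g^j)-f(\bar z)\ge\frac1{\lambda_j}\big(f(\bar z+p^j)-f(\bar z)\big)>0.$$

(c) We may assume that $\bar z$ is not optimal. The optimal solutions form a closed set, and $M$ has full column rank. So there is an optimal solution $z^*$ that minimizes $\|M(z^*-\bar z)\|_1$. Apply (a) to it, and again put $p^j=\lambda_jg^j$. By construction, all $p^j$ are nonzero.

The point $z^*-p^j$ is feasible. It is strictly closer to $\bar z$ than $z^*$ is, because $z\mapsto\|Mz\|_1$ is additive on $\mathcal C_\varepsilon$. Hence it is not optimal.

Let $z^0=\bar z$ and $z^j=z^{j-1}+p^j$. These points are feasible by (a). Applying (4.1) with $z=z^{j-1}$, $p=p^j$ and $p'=p^{j+1}+\dots+p^k$, we get
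$$f(z^j)-f(z^{j-1})\ \ge\ f(z^*)-f(z^*-p^j)\ >\ 0.$$
Thus $z^0,\dots,z^k=z^*$ is a path of at most $\kappa$ strictly improving $\mathcal T$-steps.

(d) The norm bound is Corollary 2.1. For minimality, let $h\in\mathcal H(\mathcal C_\varepsilon)$, and choose the componentwise bounds
$$\underline b=\min\{0,Mh\},\qquad\overline b=\max\{0,Mh\}.$$
If $z$ is feasible, then both $z$ and $h-z$ lie in $\mathcal C_\varepsilon\cap\mathbb X$. So $0$ and $h$ are the only feasible points. For the objective $f(z)=\pi(h)^\intercal\pi(z)$, the origin is not optimal. Every test set for this program must therefore contain $\pi(h)$. □

## References

[AHHKO24] I. Aliev, M. Henk, M. Hogan, S. Kuhlmann, and T. Oertel, *New bounds for the integer Carathéodory rank*, SIAM J. Optim. **34** (2024), 190–200.

[BS92] L. J. Billera and B. Sturmfels, *Fiber polytopes*, Ann. of Math. **135** (1992), 527–549.

[BKLO21] C. Brand, M. Koutecký, A. Lassota, and S. Ordyniak, *Sometimes, convex separable optimization is much harder than linear optimization, and other surprises*, arXiv:2111.08048.

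[B-W99] W. Bruns, J. Gubeladze, M. Henk, A. Martin, and R. Weismantel, *A counterexample to an integer analogue of Carathéodory's theorem*, J. reine angew. Math. **510** (1999), 179–185.

[CFS86] W. Cook, J. Fonlupt, and A. Schrijver, *An integer analogue of Carathéodory's theorem*, J. Combin. Theory Ser. B **40** (1986), 63–70.

[DMXZ24] J. A. De Loera, B. Marsters, L. Xu, and S. Zhang, *Integer points in arbitrary convex cones: the case of the PSD and SOC cones*, arXiv:2403.09927.

[ES06] F. Eisenbrand and G. Shmonin, *Carathéodory bounds for integer cones*, Oper. Res. Lett. **34** (2006), 564–568.

[Gra75] J. E. Graver, *On the foundations of linear and integer linear programming I*, Math. Program. **9** (1975), 207–226.

[Hem03] R. Hemmecke, *On the positive sum property and the computation of Graver test sets*, Math. Program. **96** (2003), 247–269.

[HOW11] R. Hemmecke, S. Onn, and R. Weismantel, *A polynomial oracle-time algorithm for convex integer minimization*, Math. Program. **126** (2011), 97–117.

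[HKW03] M. Henk, M. Köppe, and R. Weismantel, *Integral decomposition of polyhedra and some applications in mixed integer programming*, Math. Program. **94** (2003), 193–206. Theorem numbers refer to the preprint of October 22, 2001.

[JOS26] K. Jansen, F. Ohnesorge, and B. Schumacher, *A constructive FPT algorithm for integer cone optimization with convex costs*, arXiv:2609.31328.

[McM73] P. McMullen, *Representations of polytopes and polyhedral sets*, Geometriae Dedicata **2** (1973), 83–99.

[MSW04] K. Murota, H. Saito, and R. Weismantel, *Optimality criterion for a class of nonlinear integer programs*, Oper. Res. Lett. **32** (2004), 468–472.

[PWW20] J. Paat, R. Weismantel, and S. Weltge, *Distances between optimal solutions of mixed-integer programs*, Math. Program. **179** (2020), 455–468.

[PR25] J. Puerto and J. A. Ruiz-Alba, *Augmentation approaches for mixed integer programming*, arXiv:2507.08525.

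[Seb90] A. Sebő, *Hilbert bases, Carathéodory's theorem and combinatorial optimization*, Proc. of the IPCO conference, Waterloo, Canada (1990), 431–455.
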